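# Random Features Model with General Convex Loss and Regularization: Precise Learning Curves at Every Polynomial Scaling, without Strong Convexity or Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic learning curves of random feature (RF) regression with a convex loss and a separable convex regularizer, when the numbers of samples and features both grow like $d^\kappa$. Here $d$ is the input dimension and $\kappa>0$ is arbitrary. The curves are given by four scalar equations, or six if the activation has nonzero mean, and we prove that these equations have a solution. Bosch, Panahi, Özçelikkale and Dubhashi obtained scalar formulas for $\kappa=1$, the square loss and smooth odd activations. They required either strong convexity, or $\ell_1$ regularization with a sufficiently sparse solution. We lift each of these restrictions. For the LASSO we obtain the generalization error and the exact fraction of nonzero coefficients at every regularization strength.

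## 1 Introduction

Random feature models are among the simplest networks whose learning curves can be computed exactly. For regularizers other than ridge, the available formulas usually contain an optimization problem as large as the original one. Bosch et al. [1] reduced this problem to four scalar variables. Their theorem concerns the linear regime, where the sample size $n$ and the width $m$ are proportional to $d$, and where an RF model acts as a noisy linear model. For $\ell_1$ regularization, it also requires the predicted fraction $M_0$ of nonzero coefficients to lie below a restricted isometry threshold.

**Contributions:** Our first contribution is a scalar description of the learning curves for $n\asymp m\asymp d^\kappa$ and every $\kappa>0$. It allows nonsmooth convex losses and activations such as ReLU and sign. General losses were left open in [1]. Our second contribution is to remove strong convexity of the regularizer without assuming sparsity. We obtain the training error with no strict convexity at all. We obtain the generalization error and the distribution of the solution whenever the loss is strictly convex or the regularizer is strongly convex. Finally, we count the exact zeros of the solution, whereas the effective sparsity of [1] also counts vanishing entries.

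## 2 Related Works

In the linear regime, Gaussian equivalence for RF models was proved in [2, 3], and the equivalent Gaussian problem was analyzed in [4]. The scalar reduction of [1] was extended to deep features in [5]. Universality of the LASSO is known for independent entries [6]. Zhang et al. [7] recently treated the LASSO with dependent features and general labels. They assume a bounded covariance, a Poincaré inequality, anti-concentration of all projections and a smooth Lipschitz loss. Their surrogate is $m$-dimensional, and they leave support statistics open. The RF covariance is typically unbounded when $\kappa>1$.

At polynomial scalings, ridge regression was solved in [8], and replica predictions appear in [9]. Wen et al. [10] prove a conditional Gaussian equivalence at $\kappa=2$ for general losses. They use a ridge penalty, note that their proofs extend to strongly convex penalties, and leave the remaining penalties open. Universality of approximate message passing (AMP) for quadratic features is proved in [11]. The targets in [7, 8, 10] are more general than the teacher model of [1], which we keep.

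We borrow several ideas. Bayati and Montanari [12] analyze the LASSO through AMP and a restricted eigenvalue bound, and AMP started at its fixed point appears in [13]. Graph expansions for the universality of iterations are developed in [14, 15]. Our surrogate is the one that describes the spectrum of kernel matrices [16]. Solving scalar equations through an infinite-dimensional convex program follows [17]. Our net argument combines the decomposition of [18] with random rounding [19].

## 3 Random Features Model

Let $z_1,\dots,z_n,w_1,\dots,w_m$ be independent $\mathcal N(0,I_d)$ vectors. The predictor and the labels are
$$f_\theta(z)=\frac1{\sqrt m}\sum_{j=1}^m\theta_j\,\sigma\Big(\frac{w_j\cdot z}{\sqrt d}\Big),\qquad Y_i=f_{\theta^*}(z_i)+\epsilon_i .$$
Write $A_{ij}=\sigma(w_j\cdot z_i/\sqrt d)/\sqrt m$. Let $\hat\theta$ be any measurably chosen minimizer of
$$\mathcal E_{train}(\theta)=\frac1n\sum_i l\big(Y_i-(A\theta)_i\big)+\frac1m\sum_j r(\theta_j).$$
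The generalization error is $\mathcal E_{gen}(\theta)=\mathbb E\,l(Y_{new}-f_\theta(z_{new}))$, where the expectation is over a new sample only.

For $v,v'\in\mathbb R^p$ we use the **normalized** inner product $\langle v,v'\rangle=v\cdot v'/p$ and its norm $\|v\|$. The corresponding adjoint is $M^*$, so $A^*=(m/n)A^T$. The Euclidean norm is $|v|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Scalar functions act entrywise, and $\mathrm{prox}_F(t)=\arg\min_s\{F(s)+(s-t)^2/2\}$. We write $W_2$ for the quadratic Wasserstein distance, and "w.h.p." means with probability tending to one.

## 4 Main Results

### 4.1 Overview of Main Results

Let $\mu_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis $\mathsf h_k$. We consider two cases: **Case O**, where $\sigma$ is odd, and **Case M**, where $\mu_0\ne0$. Let $B_k\sim d^k/k!$ be the dimension of the spherical harmonics of degree $k$, and set
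$$\gamma=\lim\frac mn,\qquad \rho_*^2=\sum_{k>\kappa}\mu_k^2,\qquad(\rho_1,\delta)=\begin{cases}(\mu_\kappa,\ \lim m/B_\kappa)&\kappa\in\mathbb N,\\(0,\ 1)&\kappa\notin\mathbb N.\end{cases}$$
The unknowns are $\alpha,\omega,x,y>0$ and $b,\zeta\in\mathbb R$. Define
$$\Delta=1+\delta\rho_1^2xy,\quad \varrho=\rho_*^2+\frac{\rho_1^2}\Delta,\quad \varsigma=\rho_*^2+\frac{\rho_1^2}{\Delta^2},\quad \nu=\frac{\delta\rho_1^4}{\Delta^2},\quad c=y\varrho,\quad \tau=\gamma x\varrho .$$
Let $\Theta$ have the limiting law of the entries of $\theta^*$, let $\epsilon$ have the noise law, and let $G,H\sim\mathcal N(0,1)$, all independent. Put
$$\mathsf T=\Theta+\frac{\omega H+\zeta}c,\qquad\vartheta=\mathrm{prox}_{r/c}(\mathsf T),\qquad \mathsf e=\vartheta-\Theta,$$
$$\mathsf s=\mathrm{prox}_{\tau l}(\epsilon-b-\alpha G),\qquad \mathsf u=\frac{\epsilon-b-\alpha G-\mathsf s}\tau .$$
The scalar system is
$$\begin{aligned}\omega x&=\mathbb E[H\mathsf e],&\qquad\alpha^2&=\varsigma\,\mathbb E\mathsf e^2+\gamma\nu x^2\,\mathbb E\mathsf u^2,\\ \alpha y&=-\mathbb E[G\mathsf u],&\omega^2&=\gamma\varsigma\,\mathbb E\mathsf u^2+\nu y^2\,\mathbb E\mathsf e^2,\end{aligned}\tag{1}$$
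together with $b=\zeta=0$ in Case O, and $\mathbb E\mathsf e=\mathbb E\mathsf u=0$ in Case M.

**Theorem 1 (Informal statement).** *System (1) has a solution. Asymptotically, the entries of $\hat\theta$ are distributed as $\vartheta$, the training residuals as $\mathsf s$, and the residual at a new sample as $\epsilon-b-\alpha G$.*

**Discussion of Main Result:** The precise statement is Theorem 4. The parameters $c$ and $\omega$ play the roles of $2c_1$ and $c_2\sqrt\gamma$ in [1]. The exponent $\kappa$ enters only through $(\rho_1,\rho_*,\delta)$. Components of $\sigma$ of degree $1\le k<\kappa$ create diverging singular values of $A$, yet they do not appear in (1).

Gaussian integration by parts shows that every solution satisfies
$$\mathbb E\,\mathrm{prox}_{r/c}'(\mathsf T)=cx,\qquad \mathbb E\,\mathrm{prox}_{\tau l}'(\epsilon-b-\alpha G)=1-\tau y,\qquad \gamma cx=\tau y<1.\tag{2}$$
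The inequality holds because $\mathrm{prox}_{\tau l}$ is nondecreasing, Lipschitz and nonconstant. It says that there are fewer degrees of freedom than samples. This automatic inequality replaces the sparsity assumption of [1].

### 4.2 Assumptions

- **A1.** The function $r:\mathbb R\to(-\infty,\infty]$ is convex, lower semicontinuous, finite on some open interval, and tends to $\infty$ at $\pm\infty$. In Case O it has a unique minimizer. In Case M, $\mathbb E\Theta$ is interior to its domain, and $r$ is not affine on any neighborhood of $\mathbb E\Theta$.
- **A2.** The loss $l:\mathbb R\to\mathbb R$ is convex with a unique minimizer. Its subgradients at $t$ are bounded by $C(1+|t|)$.
- **A3.** The noise is i.i.d., independent of the other variables, nonconstant and of finite variance. If $l$ is not differentiable, the noise has no atoms.
- **A4.** The ratios $m/n$ and $m/d^\kappa$ have limits in $(0,\infty)$, for some $\kappa>0$.
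- **A5.** The vector $\theta^*$ is independent of the inputs and weights. Its empirical law converges in $W_2$, in probability, to the law of $\Theta$.
- **A6.** The activation is a locally Lipschitz function with polynomially bounded derivative, plus finitely many step functions. It is not almost everywhere a polynomial, and Case O or Case M holds.

Unlike the statement in [1], we exclude linear activations and zero noise, and we ask $\theta^*$ to have a limiting law.

### 4.3 Asymptotic Gaussian Results

Add $n$ independent test inputs, with feature matrix $A'$. Let $\mathcal I$ be the disjoint union of the training, test and feature indices. Each $a\in\mathcal I$ carries independent standard Gaussian *seeds* $\xi_a,\xi_a',\xi_a''$. We realize $\epsilon_i$ as a monotone function of $\xi_i$, and a copy $\Theta_j$ of $\Theta$ as a monotone function of $\xi_j$. Thus $\mathsf e=\phi(\xi,\omega H)$ and $\mathsf u=\psi(\xi,\alpha G)$ for certain functions $\phi,\psi$.

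The *Gaussian model* consists of independent symmetric matrices $K_k$ indexed by $\mathcal I$, for integers $k\ge\kappa$:

- For $k>\kappa$, the diagonal is zero and the entries above it are i.i.d. $\mathcal N(0,1/m)$.
- If $\kappa\in\mathbb N$, then $K_\kappa(a,a')=\mathbf x_a\cdot\mathbf x_{a'}/\sqrt{Dm}$, where $D=B_\kappa$ and the $\mathbf x_a$ are i.i.d. $\mathcal N(0,I_D)$.

A *polynomial vector* is built from the seeds and the indicators of the three index classes by a fixed finite sequence of operations. The allowed operations are entrywise products, linear combinations with convergent deterministic coefficients, and multiplication by $K_k$ with $k\ge\kappa$.

Fix a large cutoff $\bar k$. Let $\bar\mu_\kappa=\rho_1$, and let $(\bar\mu_k)_{\kappa<k\le\bar k}$ be the positive multiple of $(\mu_k)_{\kappa<k\le\bar k}$ of Euclidean norm $\rho_*$. All other $\bar\mu_k$ are zero. Let $\bar A$ and $\bar A'$ be the training-by-feature and test-by-feature blocks of $\sum_k\bar\mu_kK_k$.

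**Theorem 2.** *Let A1–A6 hold.*

*(i) System (1) has a solution.*

*(ii) Fix a solution and $\varepsilon>0$. There are polynomial vectors $h,g,g'$ on the feature, training and test indices, and polynomials $\bar\phi,\bar\psi$ within $\varepsilon$ of $\phi,\psi$ in $L^2$, with the following properties in the Gaussian model. The empirical moments of $(\xi,\xi',h)$, $(\xi,\xi',g)$ and $g'$ converge in probability to those of $(\xi,\xi',\omega H)$, $(\xi,\xi',\alpha G)$ and $\alpha G$, with independent coordinates. The polynomials have the same means as $\phi,\psi$. With $e=\bar\phi(\xi,\xi',h)$ and $u=\bar\psi(\xi,\xi',g)$, w.h.p.*
$$\|\bar Ae-g-\tau u\|+\|\bar A^*u-h+ce\|+\|\bar A'e-g'\|\le\varepsilon.\tag{3}$$

#### 4.3.1 Proof Sketch of Theorem 2

System (1) expresses the optimality conditions of a convex program on $L^2$. The vectors in (ii) are late iterates of a stationary AMP algorithm. The full proof is in Appendix B.

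### 4.4 Universality

Let $\mathbf n_a$ be the unit direction of the input or weight with index $a$. Let $q_k$ be the Gegenbauer polynomials, normalized to be orthonormal for the law of $\mathbf n_a\cdot\mathbf n_{a'}$. The *spherical model* is
$$K_k(a,a')=q_k(\mathbf n_a\cdot\mathbf n_{a'})/\sqrt m,\qquad k\ge1,$$
with the diagonal set to zero when $k>\kappa$.

**Theorem 3.** *Let A4 hold and let $v$ be a polynomial vector. Then $\frac1m\sum_av_a$ converges in $L^2$ to the same constant in both models. In the spherical model, also $\mathbb E\,v^TK_kv=O(m)$ for $1\le k<\kappa$.*

#### 4.4.1 Proof Sketch of Theorem 3

We expand the average over graphs. Integration over the spheres covers each graph by non-backtracking closed walks, and a spanning tree count shows that only cactus graphs contribute. The full proof is in Appendix C.1.

### 4.5 Random Features and the Scalar System

**Theorem 4.** *Let A1–A6 hold, and take any solution of (1). The following limits hold in probability.*

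*(i) $\mathcal E_{train}(\hat\theta)\to\mathbb E\,l(\mathsf s)+\mathbb E\,r(\vartheta)$.*

*(ii) Suppose that $l$ is strictly convex or $r$ is strongly convex. Then the empirical laws of $(\theta_j^*,\hat\theta_j)$ and $(\epsilon_i,Y_i-(A\hat\theta)_i)$ converge in $W_2$ to the laws of $(\Theta,\vartheta)$ and $(\epsilon,\mathsf s)$. The law of $f_{\hat\theta}(z_{new})-f_{\theta^*}(z_{new})$ over $z_{new}$ converges in $W_2$ to $\mathcal N(b,\alpha^2)$. In particular,*
$$\mathcal E_{gen}(\hat\theta)\to\mathbb E\,l(\epsilon-b-\alpha G).$$

*(iii) If, in addition to the hypothesis of (ii), $l$ is differentiable, then $\frac1m\#\{j:\hat\theta_j=t\}\to\mathbb P(\vartheta=t)$ for every $t\in\mathbb R$.*

It follows that all solutions of (1) give the same values for these limits.

#### 4.5.1 Proof Sketch of Theorem 4

Theorems 2 and 3 give vectors that nearly satisfy the optimality conditions for $\bar A$. They are nearly orthogonal to the nonconstant low-degree harmonics, so a small correction makes them work for $A$ (Appendix C.2). When $l$ is strictly convex, a minimizer can differ from this approximate solution on at most about $cxm$ coordinates, and the difference has almost no effect on the predictions. We prove that $A$ is quantitatively injective on such vectors whenever $\gamma cx<1$. The full proof is in Appendix D.

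### 4.6 Results for $\ell_1$ Regularization

**Theorem 5.** *Let A3–A6 hold, with $l(t)=t^2/2$, $r(t)=\lambda|t|$ for any $\lambda>0$, and centered noise of variance $\sigma_\epsilon^2$. In Case M assume $\mathbb E\Theta=0$. Then all conclusions of Theorem 4 hold. With $M_0=\mathbb P(\vartheta\ne0)$ we have $\gamma M_0<1$ and, in probability,*
$$\frac{\|\hat\theta\|_0}m\to M_0,\qquad\mathcal E_{gen}(\hat\theta)\to\frac{\sigma_\epsilon^2+\alpha^2}2,\qquad\frac{\|Y-A\hat\theta\|^2}{2(1-\|\hat\theta\|_0/n)^2}-\mathcal E_{gen}(\hat\theta)\to0 .$$

Here $\|\hat\theta\|_0$ counts nonzero entries. The theorem is derived in the next section.

## 5 Elastic Net Regularization

Take the square loss, centered noise and $r(t)=\lambda|t|+\lambda_2t^2/2$, with $\lambda>0$ and $\lambda_2\ge0$. Assumption A1 holds, provided $\mathbb E\Theta=0$ when $\lambda_2=0$ in Case M.

Here $\mathsf u=\mathsf s=(\epsilon-b-\alpha G)/(1+\tau)$, so $b=0$ and $y=1/(1+\tau)$. Moreover,
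$$\vartheta=\frac{\mathrm{sign}(\mathsf T)\,(c|\mathsf T|-\lambda)_+}{c+\lambda_2},\qquad M_0=\mathbb P(c|\mathsf T|>\lambda).$$
By (2),
$$x=\frac{M_0}{c+\lambda_2},\qquad y=1-\gamma cx,\qquad\mathbb E\mathsf s^2=y^2(\sigma_\epsilon^2+\alpha^2).$$
For $\lambda_2=0$ this gives $y=1-\gamma M_0>0$. Theorem 5 now follows from Theorem 4.

## 6 Conclusion

One scalar system describes convex RF regression at every polynomial scaling with $n\asymp m$, including the LASSO at every sparsity level. When the loss is not strictly convex and the regularizer is not strongly convex, we have determined only the training error. The generalization error in that case, misspecified teachers and rates of convergence remain to be studied.

## References

[1] D. Bosch, A. Panahi, A. Özçelikkale, D. Dubhashi. Random features model with general convex regularization. arXiv:2204.02678.

[2] H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. arXiv:2009.07669.

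[3] A. Montanari, B. Saeed. Universality of empirical risk minimization. COLT, 2022.

[4] B. Loureiro et al. Learning curves of generic features maps for realistic datasets with a teacher-student model. NeurIPS, 2021.

[5] D. Bosch, A. Panahi, B. Hassibi. Precise asymptotic analysis of deep random feature models. arXiv:2302.06210.

[6] Q. Han, Y. Shen. Universality of regularized regression estimators in high dimensions. arXiv:2206.07936.

[7] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

[8] H. Hu, Y. M. Lu, T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.

[9] F. Aguirre-López, S. Franz, M. Pastore. Random features and polynomial rules. arXiv:2402.10164.

[10] G. Wen, H. Hu, Y. M. Lu, Z. Fan, T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it. arXiv:2512.03325.

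[11] D. T. Nguyen, Y. M. Lu, S. Sen. Quantitative universality of approximate message passing for rank-one quadratic sensing. arXiv:2610.05327.

[12] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. IEEE Trans. Inf. Theory, 2012.

[13] D. Donoho, A. Montanari. High dimensional robust M-estimation. Probab. Theory Relat. Fields, 2016.

[14] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. Ann. Appl. Probab., 2015.

[15] N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

[16] Y. M. Lu, H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.

[17] P. Bellec, T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. Preprint, 2023.

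[18] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. Adv. Math., 2008.

[19] G. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. J. Anal. Math., 2021.

[20] G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.

[21] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[22] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.

[23] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge, 2012.

[24] K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. arXiv:1606.03557.

## Appendix A. Gaussian State Evolution

The following lemma is known; see [20]. We include a proof by Bolthausen's conditioning method.

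Consider finitely many independent matrices with proportional dimensions. A $p'\times p$ matrix $M$ among them has i.i.d. $\mathcal N(0,1/p)$ entries. Put $\mathsf v_M=1$ and $\mathsf v_{M^*}=\lim p/p'$. We define *fields* successively. If $v$ is an entrywise polynomial of seeds and earlier fields, and $M$ is one of the matrices or its adjoint, set
$$[Mv]=Mv-\mathsf v_{M^*}\sum_s\mathbb E\Big[\frac{\partial v}{\partial[M^*v'_s]}\Big]v'_s,$$
where the sum is over the earlier fields of $M^*$. Expectations refer to the *limit law*. Under it, the fields are centered jointly Gaussian scalars with $\mathbb E\big([Mv][Mv']\big)=\mathsf v_M\mathbb E[vv']$. The seeds and the families of fields belonging to distinct matrices or adjoints are independent.

**Lemma 1.** *The average of any entrywise polynomial of seeds and fields converges in probability to its expectation under the limit law.*

*Proof.* We induct on the number of fields, keeping their limiting covariance nonsingular. Suppose the new input $v$ is a linear combination of earlier inputs of $M$ under the limit law. By nonsingularity this is an identity of polynomials. So $[Mv]$ is the same combination of earlier fields and can be discarded; by the chain rule, later fields do not change.

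Otherwise, by linearity, we may assume that $v$ is orthogonal to those inputs under the limit law. Let $P$ and $P'$ project onto the earlier inputs of $M$ and $M^*$. Given the past, $M$ has the law of
$$MP+P'M(I-P)+(I-P')\tilde M(I-P),$$
where $\tilde M$ is an independent copy. The coefficients of $Pv$ and of $P'\tilde M(I-P)v$ in those inputs are $o_P(1)$. Orthogonality and integration by parts give
$$\langle v_s',Mv\rangle=\langle[M^*v_s'],v\rangle+o_P(1)\to\mathsf v_{M^*}\sum_t\mathbb E[v_s'v_t']\,\mathbb E\frac{\partial v}{\partial[M^*v_t']}.$$
This identifies the coefficients of $P'Mv$. Hence $[Mv]$ is the fresh Gaussian vector $\tilde M(I-P)v$ plus a combination of earlier vectors with $o_P(1)$ coefficients. The conditional Chebyshev inequality and Hölder's inequality complete the induction. ∎

## Appendix B. Proof of Theorem 2

### B.1 Existence of a solution

Let $\mathsf e\in L^2(\Theta,H)$ and $S\in L^2(\epsilon,G)$ be variables, together with reals $\alpha,b,a,p_1,p_2,k$. Put $\mathsf s=\epsilon-b-\alpha G-S$ and
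$$N_2=\sqrt{\rho_*^2a^2+\rho_1^2(p_1^2+p_2^2)},\quad N_3=\sqrt\gamma\Big(\frac{\rho_1p_2}{\sqrt\delta}+\rho_*k\Big),\quad N_4=\sqrt{k^2+\frac{(a-p_1)^2+p_2^2}\delta}.$$
Minimize $\mathbb El(\mathsf s)+\mathbb Er(\Theta+\mathsf e)$ subject to
$$\|\mathsf e\|_2\le a,\qquad N_2\le\alpha,\qquad\|S\|_2\le N_3,\qquad N_4\le\mathbb E[H\mathsf e],$$
with $b=0$ in Case O and $\mathbb E\mathsf e=0$ in Case M. This is a convex program, and $\rho_*>0$ by A6.

**A minimizer exists.** Both $l$ and $r$ grow at least linearly, so $\mathbb E|\mathsf s|$ and $\mathbb E|\mathsf e|$ are bounded on a sublevel set. Testing $\mathsf s$ against $\mathrm{sign}\,G$ gives $\rho_*a\le\alpha\le C+C\|S\|_2$. For every $L$,
$$\|S\|_2\le C\,\mathbb E[H\mathsf e]\le CL+Ca\|H1_{|H|>L}\|_2 .$$
A large $L$ bounds $a$, and then all the variables. Weak lower semicontinuity gives a minimizer.

**Multipliers exist.** Choose $\theta_0$ interior to the domain of $r$, with $\theta_0=\mathbb E\Theta$ in Case M. Take $\mathsf e=\theta_0-\Theta+\eta\,\mathrm{sign}H$ with $\eta>0$ small. Take also $a=p_1>\|\mathsf e\|_2$, $p_2=0$, $S=0$, $k>0$ small and $\alpha$ large. All inequalities are strict, and the objective stays bounded when small constants are added to $\mathsf e$.

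Slater's condition therefore gives multipliers $\lambda_1,\dots,\lambda_4\ge0$ and $\zeta$, with $\zeta=0$ in Case O, and a function $\mathsf u\in\partial l(\mathsf s)$ such that
$$\mathsf u\in\lambda_3\,\partial\|S\|_2,\qquad\lambda_2=-\mathbb E[G\mathsf u],\qquad\zeta+\lambda_4H\in\partial r(\Theta+\mathsf e)+\lambda_1\,\partial\|\mathsf e\|_2.\tag{4}$$
In Case M, also $\mathbb E\mathsf u=0$. Moreover, $(a,p_1,p_2,k)$ minimizes
$$-\lambda_1a+\lambda_2N_2-\lambda_3N_3+\lambda_4N_4.\tag{5}$$
Letting $k\to\infty$ in (5), then using (4), then letting $a=p_1\to\infty$, we obtain
$$\lambda_4=0\ \Rightarrow\ \lambda_3=0\ \Rightarrow\ \lambda_2=0\ \Rightarrow\ \lambda_1=0 .$$

**Nondegeneracy.** Suppose $\lambda_4=0$. Then $\mathsf u=0$ and $\zeta\in\partial r(\Theta+\mathsf e)$, so $\Theta+\mathsf e$ is constant by A1. Hence $N_4=0$ and $S=0$. Then $\epsilon-b-\alpha G$ is almost surely the minimizer of $l$, contradicting A3. So $\lambda_4>0$.

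Suppose $\mathsf e=0$. Again $N_4=0$ and $S=0$. No subdifferential of $r$ is all of $\mathbb R$, so (4) forces $\lambda_1>0$, and thus $\lambda_2>0$. Complementary slackness gives $a=0$ and $\alpha=N_2=0$. By A3, $\mathsf u=l'(\epsilon-b)$ is then independent of $G$. This gives $\lambda_2=0$, a contradiction.

So $\mathsf e\ne0$ and $N_2>0$. By (4), given $\Theta$, the function $\mathsf e$ is nondecreasing and nonconstant in $H$. Thus $N_4=\mathbb E[H\mathsf e]>0$.

**The equations.** Set $\omega=\lambda_4$, $x=N_4/\lambda_4$ and $y=\lambda_2/N_2$. Stationarity of (5) gives
$$p_1=\frac a\Delta,\qquad p_2=\frac{\lambda_3\sqrt{\gamma\delta}\,\rho_1x}\Delta,\qquad k=\lambda_3\sqrt\gamma\,\rho_*x,\qquad\lambda_1=ca .$$
If $\lambda_3=0$, then $y=0$ and these formulas give $N_4=0$. So $\lambda_3>0$ and $\|S\|_2=N_3=\lambda_3\tau>0$. By (4), $S=\tau\mathsf u$ and $\|\mathsf u\|_2=\lambda_3$, whence $\mathsf s=\mathrm{prox}_{\tau l}(\epsilon-b-\alpha G)$.

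Since $\alpha>0$ and $l$ is not affine, $\mathsf u$ is nonincreasing and nonconstant in $G$. Hence $\lambda_2,y,\lambda_1>0$, and all constraints are tight. Now (4) gives $\Theta+\mathsf e=\mathrm{prox}_{r/c}(\mathsf T)$. The left column of (1) holds by the definitions of $x,y$. The right column is $\alpha^2=N_2^2$ and $\omega^2=N_4^2/x^2$. ∎

### B.2 A stationary iteration

Let $\Pi_N$ be the $L^2$ projection onto polynomials of degree at most $N\ge1$. Set
$$\bar\phi=\Pi_N\phi+\|\phi-\Pi_N\phi\|_2\,\xi',\qquad\bar\psi=\Pi_N\psi+\|\psi-\Pi_N\psi\|_2\,\xi'.$$
For large $N$ these are within $\varepsilon$ of $\phi,\psi$. They have the same means and second moments as $\phi,\psi$, and satisfy $\mathbb E\partial_h\bar\phi=x$ and $\mathbb E\partial_g\bar\psi=-y$. We have $0\le\partial_h\phi\le1/c$, $0\le-\partial_g\psi\le1/\tau$ and $\partial\Pi_N=\Pi_{N-1}\partial$. Therefore
$$c\,\mathbb E(\partial_h\bar\phi)^2\le x,\qquad\tau\,\mathbb E(\partial_g\bar\psi)^2=\iota y\quad\text{with }\iota<1.\tag{6}$$
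To see that $\iota<1$, note that truncation strictly lowers the norm unless $\partial_g\psi$ is a polynomial. A bounded polynomial is constant, and in that case $\iota=\tau y<1$ by (2).

In the Gaussian model, write $\bar A=\rho_1M_2M_1+\rho_*M_*$ and $\bar A'=\rho_1M_2'M_1+\rho_*M_*'$. Here $M_1$ has columns $\mathbf x_j/\sqrt m$, the matrices $M_2,M_2'$ have rows $\mathbf x_i/\sqrt D$, and $M_*,M_*'$ have i.i.d. $\mathcal N(0,1/m)$ entries. If $\rho_1=0$, omit everything involving $M_1,M_2,M_2'$.

Start from $h^0=\omega\xi''$ and $g^0=\alpha\xi''$, and iterate
$$\begin{aligned}e^t&=\bar\phi(\xi,\xi',h^t),&u^t&=\bar\psi(\xi,\xi',g^t),\\p^t&=\big([M_1e^t]+\delta\rho_1x[M_2^*u^t]\big)/\Delta,\qquad&\tilde p^t&=\big([M_2^*u^t]-\rho_1y[M_1e^t]\big)/\Delta,\\g^{t+1}&=\rho_1[M_2p^t]+\rho_*[M_*e^t],&h^{t+1}&=\rho_1[M_1^*\tilde p^t]+\rho_*[M_*^*u^t].\end{aligned}$$
The factors $\mathsf v$ of $M_1^*,M_2^*,M_*^*$ are $\delta,\gamma/\delta,\gamma$. Under the limit law, therefore,
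$$\mathbb E(g^{t+1})^2=\varsigma\mathbb E(e^t)^2+\gamma\nu x^2\mathbb E(u^t)^2,\qquad\mathbb E(h^{t+1})^2=\gamma\varsigma\mathbb E(u^t)^2+\nu y^2\mathbb E(e^t)^2.\tag{7}$$
By (1), the variances remain $\alpha^2$ and $\omega^2$.

Write $D_t(g)=\mathbb E(g^t-g^{t-1})^2$, and similarly for the other iterates. By linearity, (7) also holds for these increments. Expanding in Hermite polynomials and using $1-s^k\le k(1-s)$ on $[-1,1]$ gives
$$D_t(e)\le\mathbb E(\partial_h\bar\phi)^2D_t(h),\qquad D_t(u)\le\mathbb E(\partial_g\bar\psi)^2D_t(g).$$
Since $\varsigma+\nu xy=\varrho$, (6) yields
$$yD_{t+1}(g)+xD_{t+1}(h)=cD_t(e)+\tau D_t(u)\le\iota yD_t(g)+xD_t(h).$$
Hence $\sum_tD_t(g)<\infty$. It follows that $D_t(u)\to0$ and $D_t(e)\le D_{t+1}(g)/\varsigma\to0$. So all increments tend to zero.

For $t\ge1$, the definition of the fields gives the exact identities
$$\begin{aligned}M_1e^t&=p^t+\delta\rho_1x(\tilde p^{t-1}-\tilde p^t),\qquad&M_2^*u^t&=\tilde p^t+\rho_1y(p^t-p^{t-1}),\\M_2p^t&=[M_2p^t]+\gamma\rho_1xu^t/\Delta,&M_1^*\tilde p^t&=[M_1^*\tilde p^t]-\rho_1ye^t/\Delta,\\M_*e^t&=[M_*e^t]+\gamma\rho_*xu^{t-1},&M_*^*u^t&=[M_*^*u^t]-\rho_*ye^{t-1}.\end{aligned}$$
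The Gaussian matrices have bounded operator norms w.h.p. For large fixed $t$, Lemma 1 therefore gives (3) with $h=h^t$, $g=g^t$ and $g'=\rho_1M_2'p^t+\rho_*M_*'e^t$. The vector $g'$ is a combination of fields with limiting variance $\alpha^2$.

Finally, $p^t$ and $\tilde p^t$ are linear combinations of the vectors $M_1e^s$ and $M_2^*u^s$. Each product of one of $M_2,M_2',M_1^*$ with one of $M_1,M_2^*$ is a block of $K_\kappa$ times a convergent scalar. Hence $h,g,g'$ are polynomial vectors. ∎

## Appendix C. Analysis of Universality

Let $\mathcal Y_k$ be the vector of an orthonormal basis of spherical harmonics of degree $k$. We use two standard facts. First, $\mathcal Y_k(\mathbf n)\cdot\mathcal Y_k(\mathbf n')=\sqrt{B_k}\,q_k(\mathbf n\cdot\mathbf n')$. Second, $q_k(t/\sqrt d)\to\mathsf h_k(t)$ coefficientwise.

### C.1 Proof of Theorem 3

Let $\Gamma=(V,E)$ be a connected loopless multigraph whose edges $i$ carry labels $k_i\ge1$. Assign distinct indices to its vertices, let $a_i,a_i'$ be the endpoints of edge $i$, and define
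$$\mathrm{val}(\Gamma)=m^{|V|-1}\,\mathbb E\prod_{i\in E}K_{k_i}(a_i,a_i').$$

**Lemma 2.** *If all labels are at least $\kappa$, then $\mathrm{val}(\Gamma)$ has the same finite limit in both models. If exactly one label is below $\kappa$, then $\mathrm{val}(\Gamma)=O(1)$ in the spherical model.*

*Proof.* **Reduction to walks.** Homogenizing $q_k$ gives the polynomial
$$\sum_jc_{kj}(\mathbf n\cdot\mathbf n')^{k-2j}|\mathbf n|^{2j}|\mathbf n'|^{2j},\qquad c_{kj}=O(d^{k/2-j}),$$
which is harmonic in each argument. It corresponds to a tensor with $k$ slots at each end of the edge, symmetric and traceless at each end.

The tensor $\mathbb E\,\mathbf n^{\otimes2p}$ is $O(d^{-p})$ times the sum over all pairings of its slots. Integrating over all vertices thus gives a factor $O(d^{-\sum k_i})$ and a sum over pairings at the vertices. By tracelessness, pairings that join two slots of the same edge contribute zero.

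Next, expand each edge tensor into matchings of its slots. Each closed loop contributes a factor $d$. A matching with $j$ turn-backs at each end has coefficient $O(d^{k/2-j})$. Replacing one turn-back at each end by two through strands changes the number of loops by at most one. So every term is bounded, in order, by a term without turn-backs. We conclude that $|\mathrm{val}(\Gamma)|\le C\max_{\mathcal C}d^{X(\mathcal C)}$, where
$$X(\mathcal C)=\kappa\Big(|V|-1-\frac{|E|}2\Big)+\sum_{\mathfrak c\in\mathcal C}\Big(1-\frac{|\mathfrak c|}2\Big).\tag{8}$$
Here $\mathcal C$ ranges over collections of cyclically non-backtracking closed walks that together traverse each edge $i$ exactly $k_i$ times.

**The exponent is nonpositive.** Let $T$ be a spanning tree of maximal total label, and put $\beta_i=\kappa/k_i$. Suppose there is an edge with label below $\kappa$. If it is a bridge, the expectation vanishes, as one sees by rotating all directions on one side of it. Otherwise $T$ avoids it. So we may assume $\beta_i\le1$ on $T$.

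Since $|V|-1-|E|/2=(|T|-|E\setminus T|)/2$, we have $X(\mathcal C)=\sum_{\mathfrak c}X(\mathfrak c)$, where
$$X(\mathfrak c)=1-\frac12\sum_{i\in\mathfrak c\cap T}(1-\beta_i)-\frac12\sum_{i\in\mathfrak c\setminus T}(1+\beta_i)$$
and edges are counted with multiplicity. Every walk must leave $T$. If it has at least two steps outside $T$, then $X(\mathfrak c)<0$. Otherwise it is the fundamental cycle of a single edge $i_0\notin T$. Maximality of $T$ gives $\beta_i\le\beta_{i_0}$ along this cycle, so
$$2X(\mathfrak c)=(1-\beta_{i_0})-\sum_{i\in\mathfrak c\cap T}(1-\beta_i)\le0 .$$
This proves boundedness.

**Equality.** Let all labels be at least $\kappa$, and suppose $X(\mathcal C)=0$. Then every walk is a fundamental cycle with a constant label. An edge outside $T$ with label $k$ requires $k$ copies of its cycle, and these copies exhaust every edge of that cycle. The fundamental cycles are therefore edge-disjoint and cover $E$. Thus $\Gamma$ is a *cactus*: every edge lies on exactly one cycle. For all other graphs, $\mathrm{val}(\Gamma)\to0$.

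In the Gaussian model, Wick's formula partitions the edges into closed trails, with edges of label above $\kappa$ occurring in parallel pairs of equal label. A trail of length $L$ contributes $O(m^{1-L})$. This is (8) with $d$ replaced by $m$ and $\kappa=k_i=1$. So again only cacti contribute, and only through their decomposition into cycles.

**Cacti.** In the spherical model, the value of a cactus factorizes over its cycles by rotation invariance. A cycle with unequal labels gives zero. A cycle of length $L$ and constant label $k$ gives $(m/B_k)^{L/2-1}$. The limit is $1$ if $L=2$, it is $\delta^{L/2-1}$ if $k=\kappa$, and it is zero otherwise. Wick's formula gives the same limits in the Gaussian model. ∎

The average $\frac1m\sum_av_a$ is a finite combination of sums over index assignments to labelled trees, with seed monomials and class indicators at the vertices. Grouping the assignments by their coincidences produces connected multigraphs. The seeds contribute the same factors in both models.

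A loop has label $\kappa$ and contributes $\sqrt{D/m}$, multiplied in the Gaussian model by $|\mathbf x_a|^2/D$. The radii $|\mathbf x_a|/\sqrt D$ are independent of the directions and all their moments tend to one, so this changes values only by a factor $1+o(1)$. Lemma 2 now shows that the means have the same limit.

In the second moment, assignments in which the two trees share an index give connected graphs with an extra factor $1/m$. The other assignments factorize. So the variance tends to zero. The last assertion follows from the same expansion and the second part of Lemma 2, since $K_k$ has bounded diagonal for $k<\kappa$. ∎

### C.2 Approximate optimality for the feature matrix

Permute the entries of $\theta^*$ into the same order as the $\Theta_j$. This permutation is independent of the exchangeable weights, so it does not affect Theorem 4. By A5, $\|\theta^*-(\Theta_j)_j\|\to0$ in probability.

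Given vectors $h,g$, define
$$\theta^\circ=\mathrm{prox}_{r/c}\Big(\theta^*+\frac{h+\zeta}c\Big),\qquad\pi^\circ=h+\zeta-c(\theta^\circ-\theta^*),$$
$$s^\circ=\mathrm{prox}_{\tau l}(\epsilon-b-g),\qquad u^\circ=(\epsilon-b-g-s^\circ)/\tau .$$
Then $\pi^\circ\in\partial r(\theta^\circ)$ and $u^\circ\in\partial l(s^\circ)$ entrywise.

**Lemma 3.** *There are random vectors $h,g,g',\tilde e,\tilde u$ such that, in probability, the empirical laws of $(\theta^*,h)$, $(\epsilon,g)$, $g'$ converge in $W_2$ to those of $(\Theta,\omega H)$, $(\epsilon,\alpha G)$, $\alpha G$, and*
$$\|\theta^*+\tilde e-\theta^\circ\|+\|A^*\tilde u-\pi^\circ\|+\|\epsilon-A\tilde e-s^\circ\|+\|\tilde u-u^\circ\|+\|A'\tilde e-g'-b\|\to0.\tag{9}$$

*Proof.* By Theorem 3, the conclusions of Theorem 2(ii) hold in the spherical model. We pass from $\bar A$ to $A$ in three steps. The arguments for $A'$ and $A^*$ are identical.

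Expand
$$\sigma(t\sqrt d\,\mathbf n\cdot\mathbf n')=\sum_k\mu_{k,d}(t)\,q_k(\mathbf n\cdot\mathbf n').$$
The variable $\sqrt d\,\mathbf n\cdot\mathbf n'$ has density $p_d(s)\propto(1-s^2/d)_+^{(d-3)/2}$. By dominated convergence, $\mu_{k,d}(1)\to\mu_k$ and $\sum_k\mu_{k,d}(1)^2\to\sum_k\mu_k^2$. Let $Q_k$ be the training-by-feature block of $K_k$, and put $A_{hi}=\sum_{k\ge\kappa}\mu_{k,d}(1)Q_k$.

**Step 1: removing the cutoff.** Choose $k'>\bar k$ so that each entry of $e$ has degree at most $k'/2$ in each direction. By Theorem 3 and the operator norm bound for Gaussian matrices, the norm of
$$\sum_{\kappa\le k\le k'}(\mu_{k,d}(1)-\bar\mu_k)Q_ke$$
has a limit of at most $C\big(\sum_{k>\kappa}(\mu_k-\bar\mu_k)^2\big)^{1/2}$. This bound does not depend on $k'$, and it vanishes as $\bar k\to\infty$.

Let $F_{ij}/\sqrt m$ be the entries of the part of $A_{hi}$ of degree above $k'$. For $j\ne j'$, integration over $\mathbf n_j$ gives $\mathbb E[F_{ij}F_{ij'}e_je_{j'}]=0$, because $e_je_{j'}$ has degree at most $k'$ in $\mathbf n_j$. Therefore
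$$\mathbb E\|Fe/\sqrt m\|^2=\mathbb E\Big[e_1^2\,\frac1n\sum_iF_{i1}^2\Big]\le C\sum_{k>k'}\mu_k^2+o(1).$$
Here we used that the $F_{i1}$ are i.i.d. with bounded fourth moment, and that $\mathbb Ee_1^4=O(1)$ by Theorem 3. Since $k'$ can be arbitrarily large, $\|(A_{hi}-\bar A)e\|\le\varepsilon$ w.h.p. for large $\bar k$.

**Step 2: the radii.** We use Rudelson's inequality [21, Theorem 5.48]. For $N\ge2$ i.i.d. vectors $X_i$ with second moment matrix $\Sigma$, and $\Lambda=\log N\cdot\mathbb E\max_i|X_i|^2$, it states
$$\mathbb E\Big\|\sum_iX_iX_i^T-N\Sigma\Big\|_{op}\le C\big(\sqrt{N\|\Sigma\|_{op}\Lambda}+\Lambda\big).\tag{10}$$
The bound is dimension-free, so it also holds in Hilbert space.

Let $R(z)=|z|/\sqrt d$. Consider a kernel $F(z,w)=\sum_{k\ge\kappa}c_k(R(z),R(w))\,q_k$ whose $L^4$ norm over the directions is at most $\eta$ for all radii. We claim that
$$\mathbb E\big\|\big(F(z_i,w_j)\big)_{ij}/\sqrt m\big\|_{op}^2\le C\eta^2\log m.\tag{11}$$
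The integral operator of $F$ is block diagonal in $k$, and has norm at most $\eta B_{\lceil\kappa\rceil}^{-1/2}\le C\eta/\sqrt m$. Apply (10) to the functions $F(\cdot,w_j)$. Their Gram matrix then has expected norm at most $C\eta^2\log m$. Given the weights, this matrix is the second moment matrix of a row. Also,
$$\mathbb E\max_i\sum_jF(z_i,w_j)^2\le m\eta^2+\sqrt{nm}\,\eta^2.$$
A second application of (10), now to the rows, proves (11). In particular, $\|A_{hi}\|_{op}=O_P(\sqrt{\log m})$.

W.h.p. all radii are within $d^{-1/4}$ of one, and we restrict the kernels to this range. The entry $A_{ij}$ corresponds to $t=R(z_i)R(w_j)$. By A6, $\sigma(t\,\cdot)-\sigma$ has $L^4(p_d)$ norm $O(d^{-1/16})$, and this remains true after removing the components of degree below $\kappa$. By (11), the part of $A$ of degree at least $\kappa$ equals $A_{hi}+o_P(1)$ in operator norm.

Fix an integer $k_0>8\kappa$. For $k<\kappa$, a change of variables moves $t$ in the integral defining $\mu_{k,d}(t)$ from $\sigma$ to $q_kp_d$. For large $d$, each fixed derivative of $p_d$ is bounded by $Ce^{-s^2/8}$. So each fixed derivative of $\mu_{k,d}$ is uniformly bounded near $t=1$. Replacing $\mu_{k,d}$ by its Taylor polynomial of degree $k_0$ costs $O_P(nd^{-k_0/2})=o_P(1)$ in squared Frobenius norm. Hence
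$$A=A_{hi}+A_{lo}+E,\qquad\|E\|_{op}=o_P(1).$$
The rows of $A_{lo}$ lie in the column span of the matrix $\Psi$ with rows
$$\big(\mathcal R_p(R(w_j))\,\mathcal Y_k(\mathbf n_j)\big)_{p\le k_0,\ k<\kappa}.$$
Here the $\mathcal R_p$ are the orthonormal polynomials of the radius. In Case O, the degree $k=0$ is absent.

**Step 3: the low degrees.** The rows of $\Psi$ are isotropic, of dimension at most $md^{-c_0}$ for some $c_0>0$. All moments of $\mathcal R_p(R)$ are bounded, because the moments of $\sqrt d(R-1)$ converge to Gaussian moments. So (10) gives $\|\Psi^T\Psi/m-I\|_{op}=o_P(1)$.

Let $v$ be a polynomial vector on the features, and consider the $(p,k)$ block of $\Psi^Tv/m$. If $p\ge1$, its expected squared length is $B_k\mathbb E\|v\|^2/m$, since $v$ is independent of the radii. If $p=0$ and $k\ge1$, it equals
$$\sqrt{B_k/m}\;\mathbb E\,v^TK_kv/m=O\big(\sqrt{B_k/m}\big)$$
by Theorem 3.

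Put $e^c=e$ in Case O. In Case M put $e^c=e-\langle e,\mathbf 1\rangle\mathbf 1$. This removes the $(0,0)$ block, and $\langle e,\mathbf 1\rangle\to\mathbb E\mathsf e=0$. Let $P$ project onto the column span of $\Psi$. Applying the bounds above to $e$ and $\mathbf 1$ gives $\|Pe^c\|=O_P(d^{-c_1})$ for some $c_1>0$. Thus $\|A_{hi}Pe^c\|=o_P(1)$. Define
$$\tilde e=(I-P)e^c+\frac b{\mu_0\sqrt m}\mathbf 1,$$
omitting the last term in Case O. The entries of a row are conditionally i.i.d., so $\|A_{hi}\mathbf 1\|=O_P(1)$ and $\|A\mathbf 1/\sqrt m-\mu_0\mathbf 1\|=o_P(1)$. Since $A_{lo}(I-P)=0$,
$$\tilde e=e+o_P(1),\qquad A\tilde e=A_{hi}e+b\mathbf 1+o_P(1).$$
The same construction gives $\tilde u=u+o_P(1)$ with $A^*\tilde u=A_{hi}^*u+\zeta\mathbf 1+o_P(1)$.

Gaussian laws are determined by their moments. The variables $\Theta_j,\epsilon_i$ are almost everywhere continuous functions of the seeds, and their empirical second moments converge. This gives the $W_2$ limits. It also gives $\|e-\phi(\xi,h)\|\le2\varepsilon$ and $\|u-\psi(\xi,g)\|\le2\varepsilon$ w.h.p. Together with (3), the left side of (9) is at most $C\varepsilon$ w.h.p. Letting $\varepsilon\to0$ sufficiently slowly with $d$ finishes the proof. ∎

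## Appendix D. Proof of Theorem 4

### D.1 Small-ball estimates

Keep $k_0>8\kappa$, and let $V_k$ be the matrix with rows $\mathbf n_j^{\otimes k}$, for $j$ a feature index. W.h.p. the weights satisfy
$$|R(w_j)-1|\le d^{-1/4},\qquad|\mathbf n_j\cdot\mathbf n_{j'}|\le d^{-1/4}\ \ (j\ne j'),\qquad\|V_1\|_{op}\le C\big(1+\sqrt{m/d}\big).$$
We condition on such weights. Then $V_kV_k^T-I$ has absolute row sums $o(1)$, uniformly in $k\ge k_0$. By the Schur product theorem, $\|V_k\|_{op}\le\|V_1\|_{op}=o(\sqrt m)$ for all $k\ge1$.

Call $v\in\mathbb R^m$ *$a$-spread* if $\|v\|\le2$ and at least $am$ of its entries have modulus at least $a$.

**Lemma 4.** *Uniformly over these weights, with norms and probabilities taken over $z$:*

*(a) $\|v\|\le C\|f_v\|_2$ and $\|f_v\|_4\le C\|f_v\|_2$.*

*(b) If $\|f_v\|_2=1$ and $0<t<1$, then $\mathbb P(|f_v|\le t)\le Ct^{1/k_0}+C\|v\|^2/t^2$.*

*(c) For $a,t>0$, $\ \limsup_d\,\sup_{v\ a\text{-spread}}\mathbb P(|f_v|\le t)\le C_at$.*

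*Proof.* The component of $f_v$ of Hermite degree $k$ is
$$m^{-1/2}\sum_jv_j\mu_{kj}\,\mathsf h_k(\mathbf n_j\cdot z),$$
where $(\mu_{kj})_k\to(\mu_k)_k$ in $\ell_2$, uniformly in $j$. For $k\ge k_0$, its squared norm is $(1+o(1))\frac1m\sum_jv_j^2\mu_{kj}^2$. Infinitely many $\mu_k$ are nonzero, so the first bound in (a) follows.

Write the part of degree at least $k_0$ as $f^{hi}=m^{-1/2}\sum_jv_j\sigma_j(\mathbf n_j\cdot z)$, and expand its fourth moment. Terms in which no index occurs exactly once sum to at most $C\|v\|^4$. Suppose $j$ occurs exactly once. The projection of $\mathbf n_j$ onto the span of the other directions has length $O(d^{-1/4})$. By Mehler's formula, the conditional mean of $\sigma_j$ given the other arguments has $L^2$ norm $O(d^{-k_0/4})$. These terms therefore sum to $O(m^2d^{-k_0/4})\|v\|^4$. Hence $\|f^{hi}\|_4\le C\|v\|$. Hypercontractivity for the polynomial $f_v-f^{hi}$ completes (a).

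For (b), we may assume $\|f^{hi}\|_2\le1/2$, since otherwise the bound is trivial. The Carbery–Wright inequality [22] states that $\mathbb P(|p|\le t\|p\|_2)\le Ckt^{1/k}$ for nonzero Gaussian polynomials $p$ of degree at most $k$. Apply it to $f_v-f^{hi}$, and apply Chebyshev's inequality to $f^{hi}$.

For (c), consider a sequence of $a$-spread vectors. If $\|f_v\|_2\to\infty$, the probability tends to zero by (b). Passing to subsequences, we may therefore assume that $\|f_v\|_2$ is bounded. Let $\bar v$ be $v$ with its entries of modulus above $\sqrt{8/a}$ set to zero. Then $\|\bar v\|^2\ge a^3/2$. Fix $k\ge2k_0$ with $\mu_k\ne0$, and put
$$F=m^{-1/2}\sum_j\bar v_j\mathsf h_k(\mathbf n_j\cdot z).$$
Let $f$ be the part of $f_v$ of degree at most $L$, for a fixed $L\ge k$. We claim that
$$\nabla F\cdot\nabla f=k\mu_k\|\bar v\|^2+o_{L^2}(1).\tag{12}$$
The mean is $k\,\mathbb E[Ff]$, which has the stated value. By the product formula for Wiener chaos [23], it remains to show that the nonscalar contractions between the coefficient tensor of $F$ and that of each component of $f$ vanish. Let the component have degree $k'$. Its tensor has bounded norm. Contract $s\ge1$ slots.

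- Suppose $s<k$. The corresponding flattening of the tensor of $F$ is a constant times $m^{-1/2}V_{k-s}^T\mathrm{diag}(\bar v)V_s$. One of $s,k-s$ is at least $k_0$, so this matrix has operator norm $o(1)$.
- Suppose $s=k<k'$. The contraction is a constant times $m^{-1}V_{k'-k}^T\big(v_j\mu_{k'j}(V_kV_k^T\bar v)_j\big)_j$. The entries of $V_kV_k^T\bar v$ are bounded, so its norm is $o(1)$.

This proves (12). Let $J$ clip its argument to $[-2t,2t]$. Gaussian integration by parts gives
$$\mathbb E\big[1_{|f|\le2t}\,\nabla F\cdot\nabla f\big]=k\,\mathbb E[FJ(f)]=O(t).$$
So $\mathbb P(|f|\le2t)\le C_at+o(1)$, with $C_a$ independent of $L$. Finally,
$$\mathbb P(|f_v-f|>t)\le Ct^{-2}\sum_{k'>L}\mu_{k'}^2+o(1).$$
Let $L\to\infty$. ∎

### D.2 Uniform bounds for the feature matrix

For $s\in\mathbb R^p$, let $\mathrm{qt}_a(s)$ be the $\lceil ap\rceil$-th smallest of the numbers $|s_i|$.

**Lemma 5.** *For each $a\in(0,1)$, w.h.p. all $v$ satisfy*
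$$\|Av\|+\|A'v\|\le C\|f_v\|_2\le C_a\big(\|v\|+\mathrm{qt}_a(Av)\big).$$
*Likewise, w.h.p. all $u$ satisfy $\|A^*u\|\le C_a\big(\|u\|+\mathrm{qt}_a(A^*u)\big)$.*

*Proof.* We use [24, Theorem 1] in the following form. Let $X_1,\dots,X_N$ be i.i.d. centered isotropic vectors in $\mathbb R^m$, with $N\ge2m$ and with bounded fourth moments of their unit projections. Then, with probability at least $1-1/m$,
$$\Big\|\frac1N\sum_iX_iX_i^T\Big\|_{op}\le C\Big(1+\frac1N\max_i|X_i|^2\Big).$$
Apply this to the feature vectors, after multiplying them by random signs, whitening them, and adding samples if needed. Given an input of radius at most $2$, the features are i.i.d. with bounded moments. A fourth moment bound and a union bound thus give $\max_i\sum_jA_{ij}^2\le C$ w.h.p. By Lemma 4(a), the whitening matrix has bounded norm and the moment hypothesis holds. This proves the first inequality.

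For the second, normalize $\|f_v\|_2=1$. Let $J$ be a $1/t$-Lipschitz function with $1_{[-t,t]}\le J\le1_{[-2t,2t]}$. Symmetrization, the contraction principle and bounded differences give
$$\sup_{\|v\|\le\eta}\Big(\frac1n\sum_iJ(f_v(z_i))-\mathbb EJ(f_v)\Big)\le\frac{C\eta}t+o_P(1).$$
Using Lemma 4(b), choose $t$ and then $\eta$ so small that $\frac1n\sum_iJ(f_v(z_i))<a$ whenever $\|v\|\le\eta$. Thus either $\|v\|>\eta$ or $\mathrm{qt}_a(Av)>t$, as required. The statement for $A^*$ follows by exchanging inputs and weights. ∎

**Lemma 6.** *For every $0<s<1/\gamma$ there is $\eta>0$ such that, w.h.p., no $v$ with $\|v\|=1$ satisfies both*
$$\#\{j:|v_j|>\eta\}\le sm\qquad\text{and}\qquad\#\{i:|(Av)_i|>\eta\}\le\eta n .$$

*Proof.* Let $\iota,t>0$ be small and let $\eta\le\min(t^2,\iota/2)$. Given such a $v$, round its entries independently and without bias to neighboring points of $t\mathbb Z$. The expected number of entries of modulus at most $\eta$ that round to a nonzero value is at most $tm$. Also, $\sum_{ij}A_{ij}^2\le Cn$ w.h.p. By Markov's inequality, some rounding $v'$ has at most $s'm$ nonzero entries, where $s'=s+3t$, and satisfies
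$$\|A(v-v')\|\le C_0t,\qquad\tfrac12\le\|v'\|\le2 .$$
With $L=1+C_0\sqrt{2/\iota}$, it follows that
$$\#\{i:|(Av')_i|>Lt\}\le\iota n.\tag{13}$$
The integer vector $v'/t$ has absolute sum at most $2m/t$. So the number of possible $v'$ is at most
$$\sum_{k\le s'm}2^k\binom mk\binom{\lfloor2m/t\rfloor}k\le(m+1)\Big(\frac C{ts'^2}\Big)^{s'm}.\tag{14}$$

First take $s=t$. Lemma 4(a) and the Paley–Zygmund inequality give $\mathbb P(|f_{v'}|>c_0)\ge c_0$ for a constant $c_0>0$. Take $\iota=c_0/2$ and $t\le c_0/L$. For fixed $v'$, Hoeffding's inequality bounds the probability of (13) by $e^{-c_0^2n/2}$. For small $t$, the union bound over (14) tends to zero. So the lemma holds for some pair $(s_0,\eta_0)$.

Now take any $s<1/\gamma$, and require $\eta\le\eta_0$ and $t\le\eta_0/2$. By the first part, $v$ has more than $s_0m$ entries of modulus above $\eta_0$. So $v'$ is $a$-spread with $a=\min(s_0,\eta_0/2)$. Choose $\iota$ with $\gamma s<1-\iota$. By Lemma 4(c), the probability of (13) for a fixed $a$-spread $v'$ is at most
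$$2^n(2C_aLt)^{(1-\iota)n}.$$
Its product with (14) tends to zero once $t$ is small enough. ∎

### D.3 Completion of the proof

It suffices to argue along subsequences on which the limits of Lemma 3 hold almost surely and the events of Lemmas 5 and 6 eventually hold. The remaining comparison is then deterministic.

A minimizer exists by coercivity. Put $\hat e=\hat\theta-\theta^*$ and $\hat s=\epsilon-A\hat e$. By optimality, there is $\hat u\in\partial l(\hat s)$ with $\hat\pi:=A^*\hat u\in\partial r(\hat\theta)$. Write $\dot\theta=\hat\theta-\theta^\circ$, and define $\dot\pi,\dot s,\dot u$ likewise. Set
$$N=1+\|\dot\theta\|+\|\dot\pi\|+\|\dot s\|+\|\dot u\|,\qquad v=\hat e-\tilde e .$$
By (9), $v=\dot\theta+o(1)$ and $Av=-\dot s+o(1)$.

Let $\mathcal E^\circ=\frac1n\sum_il(s_i^\circ)+\frac1m\sum_jr(\theta_j^\circ)$. The functions $l\circ\mathrm{prox}_{\tau l}$ and $r\circ\mathrm{prox}_{r/c}$ are continuous with at most quadratic growth, because each is a Moreau envelope minus the square of a Lipschitz function. So $\mathcal E^\circ\to\mathbb El(\mathsf s)+\mathbb Er(\vartheta)$. Convexity gives
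$$\langle u^\circ,\dot s\rangle+\langle\pi^\circ,\dot\theta\rangle\le\mathcal E_{train}(\hat\theta)-\mathcal E^\circ\le\langle\hat u,\dot s\rangle+\langle\hat\pi,\dot\theta\rangle .$$
Both outer expressions are $o(N)$, by (9) and the identity $\langle u,Av\rangle=\langle A^*u,v\rangle$ for $u=\tilde u$ and $u=\hat u$. Hence
$$\mathcal E_{train}(\hat\theta)=\mathcal E^\circ+o(N),\qquad\langle\dot u,\dot s\rangle+\langle\dot\pi,\dot\theta\rangle=o(N).\tag{15}$$
By monotonicity, every product $\dot u_i\dot s_i$ and $\dot\pi_j\dot\theta_j$ is nonnegative.

**Step 1: counting large entries.** We claim that, for every $\eta>0$, the fractions of entries of modulus above $\eta N$ satisfy
$$\dot\theta:\ \le cx+o(1),\qquad\dot\pi:\ \le1-cx+o(1),\qquad\dot s:\ \le1-\tau y+o(1).\tag{16}$$
The last fraction is $o(1)$ if $l$ is strictly convex.

Let $\mathcal P=\mathrm{prox}_{r/c}$ and $\mathcal Q=\mathrm{id}-\mathcal P$. Both are nondecreasing and 1-Lipschitz, and $t\mapsto(\mathcal P(t),c\mathcal Q(t))$ parametrizes the graph of $\partial r$. Fix $\eta'>0$. By (15), all but $o(m)$ of the indices with $|\dot\theta_j|>\eta N$ have $|\dot\pi_j|\le c\eta'$. For these indices, $\theta_j^*+(h_j+\zeta)/c$ lies in the closed set
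$$\big\{t:\ \min\big(\mathcal Q(t+\eta)-\mathcal Q(t),\ \mathcal Q(t)-\mathcal Q(t-\eta)\big)\le\eta'\big\}.$$
As $\eta'\downarrow0$, these sets decrease to a set on which $\mathcal P'=1$ almost everywhere. Since $\mathsf T$ has a density, the portmanteau theorem and (2) bound the limiting fraction by $\mathbb P(\mathcal P'(\mathsf T)=1)\le cx$.

Exchanging $\mathcal P$ and $\mathcal Q$ gives the bound for $\dot\pi$. The same argument for $l$ gives the bound for $\dot s$. If $l$ is strictly convex, then $\mathrm{id}-\mathrm{prox}_{\tau l}$ is strictly increasing and the limiting set is empty.

**Step 2: consequences of $\|v\|=o(N)$.** Suppose this holds along a subsequence. By (16), $\mathrm{qt}_a(Av)=o(N)$ for $a<\tau y$. Lemma 5 gives $\|f_v\|_2+\|\dot s\|=o(N)$. By A2, $\|\dot u\|\le C+o(N)$. Apply Lemma 5 to $A^*(\hat u-\tilde u)=\dot\pi+o(1)$ with $a<cx$. Using (16) again,
$$\|\dot\pi\|\le C\|\dot u\|+o(N).\tag{17}$$
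Thus $N\le C+o(N)$, so $N$ is bounded along the subsequence.

**Step 3: proof of (i).** Suppose $N\to\infty$ along a subsequence. By (15), $\mathcal E_{train}(\hat\theta)=o(N)$. Since $l$ and $r$ grow at least linearly, the mean absolute entries of $v/N$ and $Av/N$ tend to zero. Lemma 6, applied to $v/\|v\|$, forces $\|v\|=o(N)$. Step 2 then gives a contradiction. So $N$ is bounded, and (15) proves (i).

**Step 4: proof of (ii).** If $r$ is strongly convex, (15) gives $\|v\|\to0$ directly. Let $l$ be strictly convex, and suppose $\|v\|$ stays away from zero along a subsequence. By Step 1, for every $\eta>0$, the vector $v/\|v\|$ has at most $(cx+o(1))m$ entries of modulus above $\eta$, while $Av/\|v\|$ has $o(n)$ such entries. By (2), we can choose $s\in(cx,1/\gamma)$, and this contradicts Lemma 6.

So $\|v\|\to0$ in both cases. Step 2 gives $\|\dot\theta\|+\|\dot s\|+\|f_v\|_2\to0$, and Lemma 3 yields the two empirical laws.

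By Lemma 5, $\|A'v\|\to0$. Hence the empirical law of $A'\hat e$ converges in $W_2$, in probability, to $\mathcal N(b,\alpha^2)$. Given the teacher, weights and training data, its entries are i.i.d. copies of $f_{\hat e}(z_{new})$. Their fourth moment is at most $C\|f_{\hat e}\|_2^4$ by Lemma 4(a). Chebyshev's inequality therefore transfers both the weak limit and the second moment to the law of $f_{\hat e}(z_{new})$. The limit of $\mathcal E_{gen}$ follows because $l$ is continuous with at most quadratic growth.

**Step 5: proof of (iii).** The derivative $l'$ is continuous with at most linear growth, and the squares of the entries of $s^\circ$ are uniformly integrable. So $\|\dot s\|\to0$ implies $\|\dot u\|\to0$, and (17) gives $\|\dot\pi\|\to0$. The empirical law of $\hat\theta+\hat\pi/c$ thus converges to the law of $\mathsf T$. We have $\hat\theta_j=t$ exactly when $\hat\theta_j+\hat\pi_j/c$ lies in the interval $\mathcal P^{-1}(t)$. Since $\mathsf T$ has a density, the fraction of such indices converges to $\mathbb P(\vartheta=t)$. ∎
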